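\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{reminder}{Reminder}

\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal{F}}

\title{The Complexity of Strategyproofness in\\ Student-Project-Resource Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In student-project-resource matching, the capacity of a project is the total capacity of the indivisible resources that it receives. A nonwasteful matching can be found with logarithmically many calls to an NP solver. Serial dictatorship, which is also strategyproof, makes polynomially many. We ask whether a better strategyproof mechanism can avoid this cost.

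We show that when projects may have maximum quotas, \emph{every} strategyproof nonwasteful mechanism, even a bossy or randomized one, is $\FPNP[\poly]$-hard under zero-error randomized reductions. Without quotas, every group strategyproof nonwasteful mechanism is $\FPNP[\poly]$-hard under deterministic reductions. Serial dictatorship matches both bounds. For general hereditary constraints, accessed through an optimization oracle with polynomially bounded weights, we obtain an unconditional separation. One call yields a Pareto efficient matching of $n$ students, whereas a strategyproof nonwasteful mechanism needs $\Omega(n/\log n)$ rounds, even with polynomially many calls per round. All three results rest on a family of constraints under which strategyproofness turns nonwastefulness, a local condition, into global lexicographic optimality. The case of individual strategyproofness without quotas remains open.
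\end{abstract}

\section{Model}

We use the model of Ismaili~\cite{Ismaili}, with maximum quotas as an option.

\begin{definition}[Student-Project-Resource (SPR) Market]
An SPR market has a set $S$ of students, a set $P$ of projects and a set $R$ of resources.
\begin{itemize}
\item Resource $r$ has a capacity $q_r\in\mathbb{N}_{>0}$ and a nonempty set $T_r\subseteq P$ of compatible projects.
\item Project $p$ has a quota $\kappa_p\in\mathbb{N}\cup\{\infty\}$ and a set of students whom it accepts.\footnote{How a project ranks these students matters only for fairness, which we do not require. In all our constructions, every project accepts every student.}
\end{itemize}
The market is \emph{without quotas} if every $\kappa_p$ is infinite, as in~\cite{Ismaili}. These data are public. Each student privately knows her \emph{list}, a strict ranking of the projects that she prefers to being unmatched. A \emph{profile} consists of one list per student.
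\end{definition}

\begin{definition}[Matching and Feasibility]
A matching $Y$ assigns to each student $s$ either nothing or a project $Y(s)$ that is on her list and accepts her. Its \emph{load vector} $\nu\in\mathbb{N}^P$ counts the students of each project. An \emph{allocation} sends each resource $r$ to one project of $T_r$. A vector $\nu$ is \emph{supplied} if some allocation gives each project $p$ a total capacity of at least $\nu_p$. A matching is \emph{feasible} if its load vector is supplied and respects the quotas.
\end{definition}

The feasible load vectors form a downward closed set. A \emph{hereditary market} is one whose feasible load vectors form an arbitrary nonempty downward closed set~\cite{Goto}. The next two definitions apply to all hereditary markets.

\begin{definition}[Nonwastefulness and Pareto Efficiency]
A feasible matching is \emph{nonwasteful} if no feasible matching arises from it by moving a single student to a project that she prefers. (In an SPR market, the move may be accompanied by any reallocation of the resources.) It is \emph{Pareto efficient} if no feasible matching is better for some student and worse for none. Pareto efficient matchings are nonwasteful.
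\end{definition}

\begin{definition}[Mechanism]
A mechanism maps each market and profile to a lottery over feasible matchings. Its \emph{outcomes} are the matchings of positive probability.
\begin{itemize}
\item It is \emph{nonwasteful} if all its outcomes are.
\item It is \emph{strategyproof} if, whatever the others report, and for every initial segment $U$ of a student's true list, reporting that list maximizes her probability of receiving a project of $U$.
\item It is \emph{group strategyproof} if it is deterministic and no set of students can misreport so that one of them gains and none of them loses.
\end{itemize}
\end{definition}

This is the usual notion of strategyproofness for lotteries~\cite{Gibbard}. It covers deterministic strategyproof mechanisms and their mixtures. It allows a mechanism to be \emph{bossy}: a student may change the projects of others without changing her own. Group strategyproof mechanisms are never bossy~\cite{Papai}, since an affected student strictly prefers one of the two matchings and could manipulate jointly with the student who controls the change.

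The standard group strategyproof nonwasteful mechanism is Serial Dictatorship (SD)~\cite{Goto}. The students choose in a fixed order, and each takes her best project that keeps the matching feasible. In an SPR market, each of these feasibility tests is an instance of an NP-complete problem~\cite{Ismaili}, and each student's tests depend on the answers to the earlier ones. If incentives are ignored, a single optimization suffices.

\begin{example}\label{ex:rank}
Give weight $|P|+1-j$ to the assignment of a student to her $j$-th choice. A feasible matching of maximum total weight is Pareto efficient. However, selecting one is not strategyproof. Take two projects $a,b$ with one seat each, and two students who both list $(a,b)$. The student who receives $b$ obtains $a$ by listing only $a$.
\end{example}

The question of this paper is whether some strategyproof nonwasteful mechanism is as cheap as this rule, or whether all of them must pay for a long chain of dependent tests, as SD does.

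\section{The Complexity of Strategyproofness}

All our lower bounds come from the following problem.

\begin{definition}[\textsc{LexMax}]
Given a satisfiable Boolean formula on $k$ variables, with set of satisfying assignments $\Sigma\subseteq\{0,1\}^k$, find the lexicographically largest word $\sigma^*\in\Sigma$.
\end{definition}

\begin{reminder}[Computational Complexity]
The class $\FPNP[\poly]$ consists of the functions computable in polynomial time with an NP oracle, and $\FPNP[\log]$ allows only logarithmically many queries. The corresponding classes of languages are $\PNP$ and $\PNP[\log]$. A \emph{metric reduction} builds one instance in polynomial time and recovers its answer from the solution of that instance in polynomial time. \textsc{LexMax} is $\FPNP[\poly]$-complete under metric reductions~\cite{Krentel}.\footnote{Satisfiability is no restriction: replace $\varphi$ by $\neg y\vee\varphi$, where $y$ is a new first variable.}

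A \emph{zero-error} reduction may also toss coins. It may report failure with probability at most $1/2$, but it is never wrong. The class $\mathrm{ZPP}^{\mathrm{NP}}[\log]$ is the zero-error version of $\PNP[\log]$ in the same sense. A \emph{witness query} is an NP query that returns a certificate whenever the answer is yes, as a SAT solver does.

We call a mechanism $\FPNP[\poly]$-hard if \textsc{LexMax} reduces to running it once. For a randomized mechanism, the reduction sees one sampled matching and no probabilities.
\end{reminder}

Ismaili~\cite{Ismaili} proved that finding a nonwasteful matching is $\FPNP[\log]$-hard, and used SD to place the problem in $\FPNP[\poly]$. Two simple observations show where a cost of incentives could lie. First, the optimum in Example~\ref{ex:rank} is at most $|S||P|$. Binary search therefore finds a Pareto efficient matching with $O(\log(|S||P|))$ witness queries, with or without quotas. This is the standard way to select a maximal solution~\cite{ChenToda}. Second, any algorithm for nonwasteful matchings can test whether a matching $Y$ is feasible: let each student list only $Y(s)$, and check whether the output is $Y$. Hence SD can be run with polynomially many calls to any such algorithm. What strategyproofness can increase is the number of calls, and the number of them that must be made one after another.

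We now define the constraints that force this increase.

\begin{definition}[Word Constraint]
Let $k,t\geq1$, and let $\Sigma\subseteq\{0,1\}^k$ be nonempty, with largest word $\sigma^*$. For each \emph{position} $h\in[k]=\{1,\dots,k\}$ and each \emph{bit} $\beta\in\{0,1\}$, we create
\[
\text{left items } \lambda_i,\ \lambda_{ij},\ \lambda^+_{ij}
\qquad\text{and}\qquad
\text{right items } \rho_{ij},\ \rho^+_{ij}
\qquad (i,j\in[t]).
\]
The position and the bit are omitted from the notation. Let $I$ be the set of all items. A \emph{pair} consists of two items with the same position and the same bit, of one of the forms
\[
\{\lambda_i,\rho_{ij}\},\qquad
\{\lambda_{ij},\rho_{ij}\},\qquad
\{\lambda^+_{ij},\rho_{ij}\},\qquad
\{\lambda_{ij},\rho^+_{ij}\}.
\]
A set $X\subseteq I$ belongs to the family $\F(\Sigma)$ if it satisfies two conditions.
\begin{itemize}
\item[(F1)] Each position carries no item of $X$, one item of $X$, or a pair.
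\item[(F2)] For every $h$, if positions $1,\dots,h-1$ carry pairs and position $h$ is not empty, then the bits at positions $1,\dots,h$ form a prefix of a word of $\Sigma$.
\end{itemize}
This family is closed under subsets. An item of position $h$ is \emph{correct} if its bit is $\sigma^*_h$, and \emph{wrong} otherwise.
\end{definition}

Items will be projects. To realize $\F(\Sigma)$ with resources, we shall need other projects as well.

\begin{definition}[Settled Matching]
Consider a market with $P=I\cup A$, in which each student $s$ has a fixed list $A_s$ of \emph{auxiliary} projects from $A$. A profile is \emph{admissible} if each $s$ lists $A_s$ followed by zero or more items. A student is \emph{outside} if she is not matched to an auxiliary project. A matching is \emph{settled} if:
\begin{itemize}
\item no item has two students, and the set of occupied items belongs to $\F(\Sigma)$;
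\item no outside student can move to an unoccupied item that she prefers so that the set of occupied items stays in $\F(\Sigma)$.
\end{itemize}
\end{definition}

\begin{definition}[Canonical Profile]
Let some students be given \emph{names} in $[t]$. For a student named $j$, the \emph{block} $B(h,\beta)$ is the list $(\lambda_j,\rho_{1j},\dots,\rho_{tj})$ of items of position $h$ and bit $\beta$. In the \emph{canonical profile}, an unnamed student $s$ lists $A_s$, and a named student $s$ lists
\[
A_s,\ B(1,1),\ B(1,0),\ B(2,1),\ B(2,0),\ \dots,\ B(k,1),\ B(k,0).
\]
A matching \emph{spells} a word $\sigma$ if each position $h$ carries a pair with bit $\sigma_h$.
\end{definition}

At the canonical profile, a settled matching can spell any word of $\Sigma$, because neither holder of a pair can change its bit alone. Strategyproofness leaves only one word.

\begin{theorem}\label{thm:lex}
Let $f$ be a strategyproof mechanism whose outcomes at admissible profiles are settled. Assume that no two students have the same name, or that $f$ is group strategyproof. Then, at the canonical profile, every outcome of $f$ in which at least $2k$ named students are outside spells $\sigma^*$.
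\end{theorem}

\begin{proof}
The idea is that the two holders of the first wrong pair need each other, since either of them alone could move to a better item. We tie two such students together and then give them conflicting wishes.

We use two consequences of strategyproofness. Both concern one student, with all other reports fixed.
\begin{itemize}
\item[(S1)] If two lists both begin with the projects of a set $U$, in any orders, then she receives a project of $U$ with the same probability under both.
\item[(S2)] If, in addition, the second list continues with the projects of a set $V$, then her probability of receiving a project of $V$ is at least as high under the second list as under the first.
\end{itemize}
For (S1), regard each list in turn as the true one. For (S2), apply strategyproofness to the initial segment $U\cup V$ of the second list, and subtract (S1).

Call a profile \emph{$h$-canonical} if each unnamed student lists $A_s$, and each named student follows her canonical list to the end of position $h$ and then lists arbitrary items of later positions. We need one observation about settled matchings at such profiles.
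\begin{itemize}
\item[(O)] If a position $g\leq h$ carries neither a pair nor a wrong item, then every named student lists an unoccupied correct item of position $g$ whose addition respects (F1).
\end{itemize}
Indeed, position $g$ cannot carry just a right item. Its holder would prefer the left item of the same block, and this exchange preserves (F1) and (F2). So position $g$ is empty or carries just some $\lambda_i$. A student named $j$ can add $\lambda_j$ in the first case and $\rho_{ij}$ in the second.

We prove the following claim by induction on $h$:
\begin{quote}
\emph{At an $h$-canonical profile, no outcome of $f$ uses a wrong item of a position $g\leq h$.}
\end{quote}
The theorem follows from the case $h=k$. At the canonical profile, all occupied items are then correct. If some position carried no pair, fewer than $2k$ items would be occupied, so some named student would be unmatched. By (O) she could add a correct item. Condition (F2) would still hold, as all bits are correct, so the matching would not be settled.

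The claim is empty for $h=0$. Assume it for $h-1$. The \emph{head} of a named student is the part of her canonical list that precedes the wrong block of position $h$. A profile is \emph{headed} if each unnamed student lists $A_s$, and each named student lists her head followed by items of positions $\geq h$. Every $h$-canonical profile is headed, and every headed profile is $(h-1)$-canonical. So at headed profiles, the positions before $h$ carry only correct items.

\medskip\noindent\emph{Step 1: at a headed profile, every occupied wrong item of position $h$ is part of a pair.}
Suppose that student $s$ holds a wrong item that is alone at position $h$.

If all earlier positions carry pairs, then by (F2) the prefix $\sigma^*_1\cdots\sigma^*_{h-1}$, followed by her bit, extends to a word of $\Sigma$. Since $\sigma^*$ is the largest word, her bit is $0$ and $\sigma^*_h=1$. Her head therefore contains the block $B(h,1)$, and she can move to its left item.

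Otherwise some position $g<h$ carries no pair. By (O), her head contains a correct item of position $g$ to which she can move without violating (F1). After this move, position $h$ is empty. Condition (F2) then concerns only positions before $h$, whose bits are correct.

In both cases the matching is not settled, a contradiction.

\medskip\noindent\emph{Step 2: tying two students together.}
Suppose that, at some $h$-canonical profile, an outcome uses a wrong item of position $h$. From now on, all items that we mention are wrong items of position $h$. A student \emph{asks for} a list $U$ if she reports her head followed by $U$. All profiles below are headed.

By Step 1, some student $s$, say with name $i$, holds $\lambda_i$ with positive probability.

If $f$ is group strategyproof, we first simplify the profile. One at a time, all named students other than the two holders at position $h$ delete their wrong block of position $h$. By strategyproofness, deleting projects that she does not hold leaves a student's own assignment unchanged. Since $f$ is not bossy, the whole matching is unchanged. Thus, under either hypothesis of the theorem, each $\rho_{ij}$ is listed by at most one student other than $s$.

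Now let $s$ ask for $(\lambda_{i1},\dots,\lambda_{it},\lambda_i)$. By (S2), she receives one of these items with positive probability. She never receives $\lambda_i$: by Step 1 it would be paired with some $\rho_{ij}$, and she could move to $\lambda_{ij}$. So she receives some $\lambda_{ij}$ with positive probability. By (S2), this remains true when she asks for $\lambda_{ij}$ alone, which she now does.

Nobody lists $\rho^+_{ij}$. By Step 1, the unique student $s'$ who lists $\rho_{ij}$ therefore holds it with positive probability. By (S2), this remains true when $s'$ asks for $\rho_{ij}$ alone, which she now does.

No student other than $s$ and $s'$ lists any of $\lambda_i,\lambda_{ij},\lambda^+_{ij},\rho_{ij},\rho^+_{ij}$. This is because the names are distinct, or because of the deletions. We keep the reports of these other students fixed.

\medskip\noindent\emph{Step 3: the conflict.}
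Drop the subscript $ij$, and put $\Lambda=\{\lambda,\lambda^+\}$ and $\Pi=\{\rho,\rho^+\}$. Let $s$ ask for a nonempty set $U\subseteq\Lambda$, and let $s'$ ask for a nonempty set $V\subseteq\Pi$, each in some order. By Steps 1 and 2, student $s$ receives an item of $U$ if and only if $s'$ receives an item of $V$. By (S1), applied to each of the two students, the probability of this event depends on neither order. Denote it by $m(U,V)$. Step 2 gives $\pi:=m(\lambda,\rho)>0$.

If $x\in\Lambda$ forms a pair with every item of $V$, then $m(\Lambda,V)=m(x,V)$. To see this, let $s$ ask for $\Lambda$ with $x$ first. She never holds the other item, since she could move to $x$. By (S1), she holds $x$ with probability $m(x,V)$. The same rule holds for $s'$. The only combination that is not a pair is $\{\lambda^+,\rho^+\}$, so
\begin{align*}
m(\Lambda,\Pi)&=m(\lambda,\Pi)=m(\lambda,\rho)=\pi,\\
m(\lambda^+,\Pi)&=m(\lambda^+,\rho)=m(\Lambda,\rho)=m(\lambda,\rho)=\pi,\\
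m(\Lambda,\rho^+)&=m(\lambda,\rho^+)=m(\lambda,\Pi)=m(\lambda,\rho)=\pi.
\end{align*}
Finally, let $s$ ask for $(\lambda^+,\lambda)$ and let $s'$ ask for $(\rho^+,\rho)$. By (S1), student $s$ holds $\lambda^+$ with probability $m(\lambda^+,\Pi)=\pi$, and $s'$ holds $\rho^+$ with probability $m(\Lambda,\rho^+)=\pi$. These two events are disjoint by (F1). Both are contained in an event of probability $m(\Lambda,\Pi)=\pi$. Hence $2\pi\leq\pi$, which contradicts $\pi>0$.
\end{proof}

\subsection{The Complexity of Strategyproof Mechanisms with Quotas}

Our main result makes no assumption on how a mechanism works. In particular, the mechanism may depend arbitrarily on the public data of the market.

\begin{theorem}\label{thm:quotas}
On SPR markets with quotas, every strategyproof nonwasteful mechanism, deterministic or randomized, is $\FPNP[\poly]$-hard under zero-error reductions. The bound is attained by SD, which is computable in $\FPNP[\poly]$.
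\end{theorem}

\begin{proof}
SD makes at most $|S||P|$ feasibility tests, each of which is in NP. For the lower bound, Lemma~\ref{lem:sim} below expresses word constraints by resources, and Lemma~\ref{lem:red} gives the reduction.
\end{proof}

Resources create conflicts between single students only if other projects are filled with many students. Those students are players too, and a mechanism is free to serve them last. We therefore need a construction in which nonwastefulness alone enforces the intended constraint. This is the purpose of property~(c) below. We write $\nu_I\in\F$ when the restriction of $\nu$ to $I$ is the indicator vector of a member of $\F$, and $e_p$ for the unit vector of project $p$.

\begin{lemma}\label{lem:sim}
Let $\F\subseteq2^I$ be a nonempty family that is closed under subsets and is given by a nondeterministic circuit. Let $n\geq0$ be given in unary. In polynomial time one can construct auxiliary projects $A$, resources for $I\cup A$, and polynomially bounded positive integers $(L_a)_{a\in A}$ with the following properties. Let $\nu$ be any load vector with $\nu_a\leq L_a$ for all $a\in A$. Call $L_a-\nu_a$ the \emph{vacancy} of $a$, and let $v$ be the sum of the vacancies.
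\begin{itemize}
\item[(a)] If $\nu$ is supplied, then $v\geq n$.
\item[(b)] If $\nu_I\in\F$ and $v\geq n$, then $\nu$ is supplied.
\item[(c)] If $\nu$ is supplied and $\nu_I\notin\F$, then $v>n$, and there is an occupied item $x$ such that $\nu-e_x+e_a$ is supplied for every $a\in A$ of positive vacancy.
\end{itemize}
\end{lemma}

\begin{proof}
Put $K=|I|$, $d=n+2$ and $M=n+dK+1$. Each item has $d$ \emph{real ports} and $d$ \emph{dummy ports}. A \emph{setting} gives each port $\gamma$ a \emph{level} $c_\gamma\in\{-M,\dots,0,1\}$, subject to two conditions:
\begin{itemize}
\item each item has exactly one port of level $1$, called its \emph{open} port;
\item the items whose open port is real form a member of $\F$.
\end{itemize}

\noindent\emph{Equations.}
We describe the settings by equations in $0/1$ variables, each stating that a sum of distinct variables equals $1$. Port $\gamma$ has one variable $z_{\gamma,c}$ for each level $c$, and the equation $E_\gamma\colon\sum_cz_{\gamma,c}=1$.

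Take a polynomial-size NAND circuit that reads these variables and a certificate, and verifies that they describe a setting. Each wire $y$ is a variable, and has a companion $\bar y$ with the equation $y+\bar y=1$. A gate with inputs $y,y'$ and output $w$ has four new variables and the equations
\[
b_{00}+b_{01}+b_{10}+b_{11}=1,\quad
b_{10}+b_{11}+\bar y=1,\quad
b_{01}+b_{11}+\bar y'=1,\quad
b_{11}+w=1.
\]
A last equation sets the output wire to $1$. The restrictions of the solutions to the variables $z_{\gamma,c}$ are exactly the settings. Let $\deg z\geq1$ be the number of equations that contain $z$.

\medskip\noindent\emph{Projects and resources.}
The set $A$ contains one project for each equation, one for each variable, and a sink. Each has a \emph{demand} $\delta_a$. The demand is $1$ for an equation and $\deg z$ for a variable $z$. For the sink, it is $\sum_z\deg z$ minus the number of equations. We identify port $\gamma$ with the project of $E_\gamma$, and call the other auxiliary projects \emph{inner}. For an integer $H$ fixed below, let
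\[
L_\gamma=H+1\quad\text{for a port }\gamma,
\qquad
L_a=H\delta_a+M+1\quad\text{for an inner project }a.
\]
There are four kinds of resources.
\begin{itemize}
\item Each occurrence of a variable $z$ in an equation $E$ gives a \emph{link}, compatible with $z$ and $E$. Its capacity is $H$, except that the link between $z_{\gamma,c}$ and $E_\gamma$ has capacity $H+c$.
\item Each variable $z$ has a \emph{filler} of capacity $H\deg z$, compatible with $z$ and the sink.
\item Each port has a \emph{key} of capacity $1$. It is compatible with the port and, if the port is real, with its item.
\item There are $\tau$ \emph{tokens} of capacity $1$, compatible with all auxiliary projects.
\end{itemize}
With $A^\circ$ denoting the set of inner projects, we choose
\[
\tau=(M+1)|A^\circ|-n+K-\sum_\gamma\sum_{c=-M}^{1}c,
\qquad H=\tau+M+1.
\]
Then $\tau>0$, and all capacities are positive and polynomially bounded. Since $\sum_a\delta_a=2\sum_z\deg z$, the total capacity of all resources is $\sum_aL_a-n+K$.

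\medskip\noindent\emph{A criterion for being supplied.}
Allocate all resources except the tokens, and let $q(a)$ be the resulting capacity of $a$. Let $u$ be the number of keys given to items, and let $\omega=\sum_{a\in A}\max\{q(a)-\nu_a,0\}$ be the \emph{waste}. The number of tokens that the auxiliary projects still need is
\[
\sum_{a\in A}\nu_a-\sum_{a\in A}q(a)+\omega=\tau+u+\omega-(v-n+K).
\]
Hence $\nu$ is supplied if and only if some such allocation gives each item $x$ at least $\nu_x$ keys and satisfies
\begin{equation}\label{eq:crit}
u+\omega\leq v-n+K.
\end{equation}

\noindent\emph{Balanced allocations.}
Give weight $1$ to each link and weight $\deg z$ to the filler of $z$. An allocation is \emph{balanced} if each $a\in A$ receives weight exactly $\delta_a$. In that case, the project of $z$ holds either its filler and no link, which we read as $z=1$, or all its links and no filler, which we read as $z=0$. Each equation receives exactly one link, so these values solve the equations. Conversely, each solution gives a balanced allocation, with the unused fillers going to the sink. Thus the balanced allocations realize exactly the settings.

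In a balanced allocation, and before tokens are added, port $\gamma$ has capacity $L_\gamma+c_\gamma$ if it keeps its key, and one less otherwise. An inner project $a$ has capacity at most $H\delta_a+1=L_a-M$. It therefore has no waste if its vacancy is at most $M$.

The total weight equals the total demand. So in an unbalanced allocation, some project $a$ receives weight at most $\delta_a-1$. Even with a key and all the tokens, its capacity is at most
\[
H(\delta_a-1)+2+\tau=H\delta_a+1-M\leq L_a-M.
\]
Consequently, an unbalanced allocation can supply $\nu$ only if some vacancy is at least $M$.

\medskip\noindent\emph{Proof of (b).}
By raising auxiliary loads, we may assume that $v=n$. Let $X$ be the set of occupied items. For each item, open a port of vacancy zero, choosing a real port if the item is in $X$ and a dummy port otherwise. This is possible because $d>n$. Let the level of every other port be minus its vacancy. Realize this setting, and give the key of each open real port to its item. Then $u=|X|$, and the only waste is one seat at each of the $K-|X|$ open dummy ports. So \eqref{eq:crit} holds.

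\medskip\noindent\emph{Large vacancies.}
We claim that $\nu$ is supplied whenever some vacancy is at least $M-1$ and $\nu_x\leq d$ for all items $x$. By raising auxiliary loads, we may assume that one project has vacancy exactly $M-1$ and all others have vacancy zero. Since $d\geq2$, we can open a dummy port of vacancy zero for each item. Let the level of every other port be minus its vacancy, and give $\nu_x$ keys to each item $x$. Then $u\leq dK$ and $\omega=K$, while $v-n+K=dK+K$. So \eqref{eq:crit} holds.

\medskip\noindent\emph{Proof of (a) and (c).}
Let $\nu$ be supplied. Each item is compatible with only $d$ keys, so $\nu_x\leq d$. Suppose first that some vacancy is at least $M$. Then $v>n$. If $\nu_I\notin\F$, some item is occupied, and by the last claim any occupied item will do for (c).

Suppose now that all vacancies are less than $M$. An allocation that supplies $\nu$ is then balanced; let $c$ be its setting. Each open port either gives its key to its item or wastes at least one seat. Thus $u+\omega\geq K$, and \eqref{eq:crit} gives $v\geq n$.

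Assume further that $\nu_I\notin\F$. Some occupied item $x$ must hold the key of a port $\gamma$ that is not open. Otherwise each occupied item would have load $1$ and a real open port, and $\nu_I$ would belong to $\F$ by closure under subsets. This additional key gives $u+\omega\geq K+1$, so $v>n$.

To supply $\nu-e_x+e_a$, return this key to $\gamma$, and lower $c_\gamma$ by one unless $c_\gamma=-M$. The result is again a setting. Realize it by a balanced allocation, leaving the other keys where they were. Before tokens are added, the capacity of $\gamma$ is either unchanged or equal to $L_\gamma-M<\nu_\gamma$. The other ports keep their capacities, the inner projects have no waste, and no auxiliary load has decreased. So $\omega$ has not increased. Both $u$ and $v$ have decreased by one, and \eqref{eq:crit} still holds.
\end{proof}

One obstacle remains. Theorem~\ref{thm:lex} needs distinct names, and each name needs its own items. But Lemma~\ref{lem:sim} creates more auxiliary seats than there are items, so we cannot name all students. If we name only a fixed few, the mechanism may keep all of them in auxiliary projects. We therefore choose them at random.

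\begin{lemma}\label{lem:red}
From an instance of \textsc{LexMax}, one can construct in polynomial time an SPR market with quotas and a random profile with $2k$ named students, such that the following holds for every strategyproof nonwasteful mechanism. With probability at least $1/2$ all named students are outside, and whenever they are, the outcome spells $\sigma^*$.
\end{lemma}

\begin{proof}
Let $t=2k$. The family $\F(\Sigma)$ has a nondeterministic circuit of polynomial size, since a satisfying assignment certifies the longest prefix that (F2) tests. Apply Lemma~\ref{lem:sim} with $n=0$. Give each $a\in A$ the quota $L_a$, and put $C=\sum_aL_a$. There are $N=2tC+t$ students. For each of them, $A_s$ lists all of $A$ in a fixed order.

Consider a nonwasteful matching at an admissible profile, with load vector $\nu$. If $\nu_I\notin\F(\Sigma)$, then by (c) the holder of some item can move to an auxiliary project that is below its quota. She prefers that project, which contradicts nonwastefulness. So $\nu_I\in\F(\Sigma)$. By (b), every move of an outside student that keeps the occupied items in $\F(\Sigma)$ is feasible. Hence the matching is settled.

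Give the names $1,\dots,t$ to $t$ distinct students chosen uniformly at random, and use the canonical profile. Fix a name $j$, and condition on the students who bear the other names. Let $\theta$ be the canonical profile in which only these $t-1$ students are named. Each remaining student $s$ is matched in $A$ with some probability $\alpha_s$ at $\theta$, and the quotas give $\sum_s\alpha_s\leq C$. If $s$ receives the name $j$, only her own list changes, and it still begins with $A$. By (S1), she is still matched in $A$ with probability $\alpha_s$. So the student named $j$ is matched in $A$ with probability at most
\[
\frac{C}{N-t+1}<\frac1{2t}.
\]
By the union bound, all $t$ named students are outside with probability at least $1/2$. In that event, Theorem~\ref{thm:lex} shows that the outcome spells $\sigma^*$. The event can be read off the outcome, so the reduction reports failure in all other cases.
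\end{proof}

\subsection{The Complexity of Group Strategyproof Mechanisms without Quotas}

For group strategyproof mechanisms, Theorem~\ref{thm:lex} allows all students to share one name. This removes the need for both quotas and randomness.

\begin{theorem}\label{thm:group}
On SPR markets without quotas, every group strategyproof nonwasteful mechanism is $\FPNP[\poly]$-hard under metric reductions. In particular, SD is $\FPNP[\poly]$-complete.
\end{theorem}

\begin{proof}
Given an instance of \textsc{LexMax}, let $t=1$ and apply Lemma~\ref{lem:sim} to $\F(\Sigma)$ with $n=2k$. For each $a\in A$, create $L_a$ students with $A_s=(a)$, and call $a$ their \emph{home}. Every student has the name $1$.

At an admissible profile, only $L_a$ students list $a$. So every matching satisfies $\nu_a\leq L_a$, and $v$ is the number of outside students. By (a), every feasible matching leaves at least $2k$ students outside.

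Consider a nonwasteful matching. The home of a student who holds an item has positive vacancy. If $\nu_I\notin\F(\Sigma)$, then by (c) one such student can move to her home, which she prefers. So $\nu_I\in\F(\Sigma)$. A move of an outside student to an item does not change $v$, so (b) shows that the matching is settled.

By Theorem~\ref{thm:lex}, the outcome at the canonical profile spells $\sigma^*$.
\end{proof}

The market and the profile in this proof do not depend on the mechanism. The bound therefore also holds for every mixture of group strategyproof nonwasteful mechanisms, such as SD with a random order.

Theorems~\ref{thm:quotas} and~\ref{thm:group} leave one case open. We do not know whether the bound holds without quotas for every mechanism that is nonwasteful and only individually strategyproof. The proof of Lemma~\ref{lem:red} needs most students to be rejected by the auxiliary projects, and it is the quotas that stop these projects from absorbing all the resources.

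\subsection{The Number of Solver Calls}

Recall that logarithmically many witness queries yield a Pareto efficient matching, whichever witnesses are returned. The corresponding guarantee with incentives would collapse complexity classes.

\begin{corollary}\label{cor:log}
Consider a polynomial-time algorithm that makes logarithmically many witness queries.
\begin{itemize}
\item[(i)] Suppose that it is deterministic and, however the witnesses are chosen, is a group strategyproof nonwasteful mechanism for SPR markets without quotas. Then $\PNP=\PNP[\log]$.
\item[(ii)] Suppose that it is possibly randomized and, however the witnesses are chosen, is a strategyproof nonwasteful mechanism for SPR markets with quotas. Then $\PNP\subseteq\mathrm{ZPP}^{\mathrm{NP}}[\log]$.
\end{itemize}
Here the choice of witnesses may depend on the input and on the coin tosses.
\end{corollary}

\begin{proof}
We use the standard elimination of witnesses~\cite{BKT,FHOS}. Fix the input and the coin tosses. We may assume that the algorithm is clocked and that all its runs make the same number of queries. In a \emph{tentative run}, each yes answer comes with a valid witness, while no answers are not checked. Order the answer strings lexicographically, with yes above no. Every tentative run with the largest answer string is a true run, because a false no could be replaced by a yes. This string has logarithmic length, and can be found with one NP query per bit.

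Membership in a language of $\PNP$ can be read off the solution of an instance of \textsc{LexMax}. Apply the reduction of Theorem~\ref{thm:group} for (i), or of Lemma~\ref{lem:red} for (ii), and find the largest answer string. Two more NP queries tell whether some run with this string makes the reduction accept, and whether some such run makes it reject.

Every true run gives an outcome of a mechanism covered by the relevant theorem, so no wrong answer is obtained. Moreover, selecting a run with the largest string for each input and each sequence of coin tosses defines one such mechanism. So an answer is always obtained in (i), and is obtained with probability at least $1/2$ in (ii).
\end{proof}

For general hereditary markets, we can separate the two tasks without any complexity assumption. Suppose that the constraint is accessible only through an \emph{optimization oracle}. A query gives each student-project combination an integer weight in $[-W,W]$. The oracle is a function that maps each query to a maximum-weight partial assignment of students to projects whose load vector is feasible. An algorithm works in rounds and makes at most $Q$ simultaneous queries per round.

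One query with $W=|P|$ yields a Pareto efficient matching: use the weights of Example~\ref{ex:rank}, and weight $-1$ for unacceptable combinations. SD can be run in $|S|$ rounds with $Q=|P|$ and $W=1$. The next theorem shows that this number of rounds is optimal up to a logarithmic factor.

\begin{theorem}\label{thm:oracle}
Suppose that an algorithm, possibly randomized, is a strategyproof nonwasteful mechanism for every hereditary market and every optimization oracle for that market. Then, on markets with $2k$ students and $O(k^3)$ projects, its worst-case number of rounds is at least
\[
\frac{k}{\log_2(2kQW+1)}.
\]
For polynomially bounded $Q$ and $W$, this is $\Omega(|S|/\log|S|)$.
\end{theorem}

\begin{proof}
Take $t=2k$ students with distinct names, no auxiliary projects, and the canonical profile. For $y\in\{0,1\}^k$, let $\Sigma_y$ be the set of words that are lexicographically at most $y$. In market $y$, a load vector is feasible if it is the indicator vector of a member of $\F(\Sigma_y)$. Nonwasteful matchings are then settled, and all students are outside. By Theorem~\ref{thm:lex}, the output spells $y$ with probability one. Fix coin tosses for which this happens for all $2^k$ words, with the oracles defined next.

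The family $\F(\Sigma_y)$ grows with $y$. So the optimal value of a fixed query is a nondecreasing function of $y$, with values in $\{0,\dots,2kW\}$. Let $y'$ be the smallest word with the same optimal value as $y$. The oracle of market $y$ returns the first optimal assignment of market $y'$, in a fixed order of all assignments. This answer is feasible and optimal in market $y$.

As $y$ increases, the answer to a fixed query changes at most $2kW$ times. Hence a fixed round of $Q$ queries has at most $2kQW+1$ possible tuples of answers. The input does not depend on $y$, so an algorithm with $D$ rounds has at most $(2kQW+1)^D$ possible outputs. This number must be at least $2^k$.
\end{proof}

\section{Related Work}

The closest work is that of Ismaili~\cite{Ismaili}, who determined the complexity of feasibility and stability in SPR markets, gave the bounds for nonwastefulness recalled above, and remarked on the computational cost of SD. Representing numbers by groups of students is taken from that paper. The links and fillers of Lemma~\ref{lem:sim} follow the tight-supply reductions used in scheduling~\cite{LST}. The ports and tokens, which give property~(c), are specific to our purpose.

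Most work on incentives under these constraints studies the conflict with fairness. Goto et al.~\cite{Goto} give strategyproof mechanisms for hereditary markets. These include the nonwasteful Adaptive Deferred Acceptance mechanism, to which Theorems~\ref{thm:quotas} and~\ref{thm:oracle} apply. Liu, Yahiro and Yokoo~\cite{Liu} show that in SPR markets no strategyproof mechanism combines fairness with weak efficiency requirements. Compromises between fairness and efficiency are developed in~\cite{Liu,Kimura,Wakasugi}. Our bounds require no fairness, and concern two properties that can be satisfied together.

Root and Ahn~\cite{RootAhn} characterize strategyproof Pareto efficient mechanisms for two agents under arbitrary constraints, and use this to study group strategyproof mechanisms for more agents. Step~3 in the proof of Theorem~\ref{thm:lex} is a two-agent argument in the same spirit. As they point out, the individually strategyproof Pareto efficient mechanisms have not been characterized even for house allocation. We avoid the need for a characterization by determining only which bits are used, and not which students receive them.

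With money, truthfulness is known to make approximation harder, for public projects~\cite{PSS} and for combinatorial auctions~\cite{DV}. Like Dobzinski and Vondr\'ak~\cite{DV}, we argue directly from the options that a mechanism leaves to an agent, and we use a random profile. In those settings, the obstacle is that the exact optimum is intractable, although it could be implemented truthfully. Here there are no payments, and Theorem~\ref{thm:oracle} shows that a cost remains even when an exact optimizer for polynomially bounded weights is available. Aziz, Brandt and Brill~\cite{ABB} prove that computing the probabilities of random SD is \#P-complete. That result concerns the lottery of one mechanism, whereas ours concern a single execution of any mechanism in a class.

Finally, it is classical that a lexicographically first solution can be harder to find than an arbitrary maximal one. For maximal independent sets, the first task is P-complete~\cite{Cook} and the second is in NC~\cite{KW}. The results of Krentel~\cite{Krentel} and of Chen and Toda~\cite{ChenToda} give the analogous contrast above NP. Theorem~\ref{thm:lex} shows that, under word constraints, strategyproofness forces the lexicographic solution.

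\end{document}
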